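# The Integrality Gap of Pathlet Dictionary Learning Is (1+λ)/(3λ) for Simple Trajectories and 0 < λ ≤ 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathlet learning writes each trajectory as a concatenation of subpaths from a dictionary. It minimizes the dictionary size plus $\lambda$ times the total number of pieces. Tang, Peng and Li round a linear relaxation of this problem and state a guarantee of order $\frac{1+\lambda}{\lambda}\log|T|$ for $|T|$ trajectories. In this paper, we determine the best guarantee that this relaxation allows when trajectories are simple paths and must be reconstructed exactly. For every $0<\lambda\le 1/4$, its integrality gap is exactly $\frac{1+\lambda}{3\lambda}$.

The lower bound uses shortest paths on a grid that cannot be compressed at all: no dictionary is smaller than the dataset. The relaxation nevertheless represents each of them by three pieces from a fractional dictionary of size $o(|T|)$. For $\lambda=0$, the same examples give an unbounded gap. The matching upper bound is a polynomial-time rounding algorithm. For $0<\lambda\le1/4$, we also show that no valid inequalities on the dictionary variables alone can reduce the gap. The examples are very large, and they limit the relaxation rather than all algorithms.

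## 1 Introduction

Vehicle trajectories share long stretches of road, so a large dataset can often be described by a small dictionary of subpaths called *pathlets*. Dictionaries are commonly learned by solving a relaxed problem, whose value also serves as the benchmark for the result. It is therefore important to know how far this value can be from the true optimum.

Chen et al. [2] introduced pathlet learning and minimized a separable lower bound by dynamic programming. Tang, Peng and Li [1] proposed a tighter relaxation, followed by randomized rounding with a parameter $\theta$. Their stated guarantee is a cost of at most $2\theta\frac{1+\lambda}{\lambda}$ times the fractional optimum, with probability at least $\frac12-|T|e^{-\theta}$. This is informative only when $\theta>\ln(2|T|)$. It also promises only that trajectories are covered, possibly with overlaps, whereas the problem asks for exact concatenation.

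Related problems have been studied for strings. For example, with $\lambda=0$ one obtains the rank of a set of words, which Néraud [3] proved hard to compute. Hermelin et al. [4] studied approximation of its weighted version, minimum substring cover, and Canzar et al. [5] gave a flow formulation. Recently, Tempus et al. [6] used a similar relaxation for tokenisation and found it nearly tight on natural text. Kastreva et al. [7] proved strong inapproximability under a hard budget on the dictionary. However, that hardness does not carry over to the penalized objective, which has a constant-factor approximation for each fixed $\lambda>0$. We know of no published lower bound on the gap of the relaxation in [1].

In this paper, we find the gap exactly for simple trajectories, exact reconstruction and $0<\lambda\le1/4$. This range includes the value $\lambda=0.1$ used in [1].

- **The factor $(1+\lambda)/\lambda$ is necessary.** The gap is at least $\frac{1+\lambda}{3\lambda}$, even for shortest paths on a grid (Theorem 1).
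- **The logarithm is unnecessary.** A rounding algorithm attains $\frac{1+\lambda}{3\lambda}$ and always reconstructs every trajectory exactly (Theorem 2).
- **The lower bound is robust.** It holds for unique shortest paths in general networks. On grids, it survives all valid inequalities on the dictionary variables (Theorem 3).

The construction hides a word inside a random product, an idea in the spirit of Kilian's randomization [8]. The main work is to realize it with paths, which cannot be cancelled as group elements can. The rounding shares randomness between decisions, as in Kleinberg and Tardos [9]. Theorem 3(b) uses the block repetition argument of [7].

## 2 Preliminary

**Terminology.** The network is a directed graph with edge set $E$. A *trajectory* is a path with at least one edge and no repeated vertex. The dataset $T$ is a finite nonempty collection of trajectories, with repetitions allowed. The candidate set $\overline P$ consists of their subpaths with at least one edge.

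A *factorization* of $t$ writes it as a concatenation of subpaths, called its *pieces*. For $P\subseteq\overline P$, let $rc(t,P)$ be the least number of pieces in a factorization of $t$ over $P$. The dictionary $P$ is *feasible* if every $t\in T$ has such a factorization.

A *north-east path* on the square grid uses only north and east steps. It is a shortest path between its endpoints.

**Problem definition.** For $\lambda\ge0$, the optimum of pathlet learning is

$$
\mathrm{OPT}_\lambda=\min_{P\text{ feasible}}\ |P|+\lambda\sum_{t\in T}rc(t,P).
$$

## 3 Methodology

### 3.1 Problem Formulation

As in [1], let the columns of $M$ and $D$ be the edge incidence vectors of the trajectories and of the candidates, respectively. The relaxation is

$$
\mathrm{LP}_\lambda=\min_{DR=M,\ 0\le R\le1}C(R),\qquad
C(R)=\sum_p\max_tR_{p,t}+\lambda\sum_{p,t}R_{p,t}.
$$

It becomes a linear program when each maximum is replaced by a *dictionary variable* $y_p$ with $y_p\ge R_{p,t}$ for all $t$. The *integrality gap* $\gamma(\lambda)$ is the supremum of $\mathrm{OPT}_\lambda/\mathrm{LP}_\lambda$ over all networks and datasets.

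We use the following form of flow decomposition.

**Lemma 1.** *A matrix $R$ is feasible if and only if each $t$ has a random factorization with $R_{p,t}=\Pr[p\text{ is a piece}]$.*

**Proof.** Every factorization covers each edge of $t$ exactly once, which gives one direction.

Conversely, $R_{p,t}>0$ forces all edges of $p$ to lie on $t$. Since $t$ is simple, $p$ is then a subpath of $t$. View $p$ as an arc between its endpoints, carrying flow $R_{p,t}$. The equation for the first edge of $t$ gives unit outflow from its first vertex. Subtracting the equations for consecutive edges gives conservation at each interior vertex. A unit flow in an acyclic graph is a convex combination of paths. ∎

### 3.2 Incompressible Trajectories with a Small Fractional Dictionary

**Theorem 1.** *For every integer $N\ge2$, there is a set $T$ of north-east paths on a finite grid with the following properties.*

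*(a) The columns of $M$ are linearly independent. Hence a dictionary that reconstructs $k$ of the trajectories has at least $k$ pathlets, and $\mathrm{OPT}_\lambda=(1+\lambda)|T|$ for all $\lambda\ge0$.*

*(b) Some feasible $R$ satisfies*

$$
\sum_p\max_tR_{p,t}\le\frac{12}{N}|T|
\qquad\text{and}\qquad
\sum_pR_{p,t}\le3\quad\text{for every }t.
$$

*Hence $\mathrm{LP}_\lambda\le(3\lambda+12/N)|T|$ for all $\lambda\ge0$.*

*The grid and the dataset have size at most $2^{2^{O(N\log N)}}$.*

To see the idea, suppose that words could be cancelled. Arrange $N^2$ letters in $N$ rows, and let $w$ be a product of one random letter from each row. Conditioned on containing a given letter $x$, this product has the form $w=\ell xr$, so

$$
x=\ell^{-1}\cdot w\cdot r^{-1}.
$$

The distributions of $\ell$ and $r$ depend only on the row of $x$. The conditioning increases the probability of any $w$ by a factor of at most $N$. Therefore a fractional dictionary of size $3N$ represents all $N^2$ independent letters, with three pieces each.

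The proof removes the two inverses in turn. Each time, we substitute longer words for the letters, so that everything to be cancelled becomes a prefix or a suffix of a fixed padding word. The substitutions preserve linear independence. The full proof is in Appendix A.

### 3.3 Rounding with Shared Vertex Thresholds

Theorem 1 uses three pieces per trajectory, and two would not suffice. The pieces of a two-piece factorization meet at a vertex, so one random number at that vertex can select both.

**Algorithm 1: Rounding with vertex thresholds**

*Input:* a feasible matrix $R$. *Output:* a feasible dictionary.

1. Set $y_p=\max_tR_{p,t}$ for each candidate $p$.
2. For each vertex $z$, draw $\tau_z$ independently and uniformly from $(0,1)$.
3. Let $P_0$ contain each $p$ that has an endpoint $z$ with $\tau_z\le\frac56y_p$.
4. Return $P_0$ together with every trajectory that is not a concatenation of at most two members of $P_0$.

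**Theorem 2.** *Let $0<\lambda\le1/4$. For every dataset of simple paths and every feasible $R$, Algorithm 1 returns a feasible dictionary of expected cost at most $\frac{1+\lambda}{3\lambda}C(R)$. For rational input, a dictionary within this bound can be found deterministically in polynomial time.*

The proof is in Appendix B. Together, the two theorems give the main result.

**Corollary 1.** *For $0<\lambda\le1/4$,*

$$
\gamma(\lambda)=\frac{1+\lambda}{3\lambda}.
$$

*For every $\lambda>0$,*

$$
\max\Big\{1,\frac{1+\lambda}{3\lambda}\Big\}\le\gamma(\lambda)\le\max\Big\{1,\frac{1+\lambda}{2\lambda}\Big\}.
$$

*Finally, $\gamma(0)=\infty$.*

**Proof.** The lower bounds follow from $\mathrm{LP}_\lambda\le\mathrm{OPT}_\lambda$ and from Theorem 1 with $N\to\infty$. The first upper bound is Theorem 2.

For the second upper bound, store every trajectory whole. A path $t$ that occurs $k$ times in $T$ then costs $1+k\lambda$. By Lemma 1, each copy uses at least $2-y_t$ pieces in expectation in the relaxation. So $t$ contributes at least

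$$
y_t+k\lambda(2-y_t)\ge\min\{1+k\lambda,\ 2k\lambda\}
$$

to $C(R)$. The claim follows because $\frac{1+k\lambda}{2k\lambda}\le\frac{1+\lambda}{2\lambda}$. ∎

For $\lambda=0$, Theorem 1 gives a gap of $\Omega(\log\log S/\log\log\log S)$ along a sequence of instance sizes $S$. Reading edges as letters, Lemma 1 shows that the flow relaxation of minimum string cover [5] has an unbounded gap. This holds with unit costs and with no letter repeated within a word.

### 3.4 Other Networks and Stronger Relaxations

The examples of Theorem 1 have two special features: shortest paths on a grid are not unique, and the optimum is revealed by the rank of $M$. The gap depends on neither feature.

Define the *strengthened relaxation* by also requiring $y$ to lie in the convex hull of the indicator vectors of feasible dictionaries. This imposes every linear inequality in $y$ that is valid for feasible dictionaries, including $\sum_py_p\ge\operatorname{rank}M$.

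**Theorem 3.**

*(a) For every $N\ge2$, properties (a) and (b) of Theorem 1 hold for some dataset in which every trajectory is the unique shortest path between its endpoints. Its network need not be planar.*

*(b) For all $\lambda,\varepsilon>0$, there is a set $T$ of north-east paths on a grid with*

$$
|E|\le\varepsilon|T|,\qquad
\mathrm{OPT}_\lambda\ge(1+\lambda-\varepsilon)|T|,\qquad
\mathrm{LP}_\lambda\le(3\lambda+\varepsilon)|T|.
$$

*Consequently, the strengthened relaxation also has gap exactly $\frac{1+\lambda}{3\lambda}$ for $0<\lambda\le1/4$.*

The proof is in Appendix C.

## 4 Comparison with Previous Work

Table 1 lists the guarantees relative to $\mathrm{LP}_\lambda$.

**Table 1: Worst-case ratios for simple trajectories and $0<\lambda\le1/4$.**

| Method | Reconstruction | Ratio | At $\lambda=0.1$, $\lvert T\rvert=10^4$ |
|---|---|---|---|
| Bound stated in [1] | overlaps allowed | above $2\ln(2\lvert T\rvert)\frac{1+\lambda}{\lambda}$ | about 218 |
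| Storing trajectories whole | exact | $\frac{1+\lambda}{2\lambda}$ | $11/2$ |
| Algorithm 1 | exact | $\frac{1+\lambda}{3\lambda}$ | $11/3$ |

By Theorem 1, no method with exact reconstruction has a smaller ratio to $\mathrm{LP}_\lambda$ than Algorithm 1 over datasets of all sizes. This lower bound does not apply to methods that allow overlaps.

The bound of Chen et al. [2] replaces $\max_tR_{p,t}$ by an average over the trajectories containing $p$. Its value is at most $\mathrm{LP}_\lambda$, so our examples give at least the same gap for it.

## 5 Conclusion and Future Work

For simple trajectories, exact reconstruction and $0<\lambda\le1/4$, the relaxation of [1] has gap $\frac{1+\lambda}{3\lambda}$, and a polynomial-time rounding attains it. A smaller gap requires constraints that involve the assignment variables $R$.

Three questions remain open here. The first is the exact gap for $1/4<\lambda<1$; the formula must change in this range, since it falls below $1$ when $\lambda>1/2$. The second is whether near-extremal examples must be doubly exponentially large. The third is whether some polynomial-time algorithm has a better ratio against $\mathrm{OPT}_\lambda$ itself.

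## References

[1] Y. Tang, Z. Peng, and Y. Li, "Explainable trajectory representation through dictionary learning," SIGSPATIAL, 2023. arXiv:2312.08052.

[2] C. Chen, H. Su, Q. Huang, L. Zhang, and L. Guibas, "Pathlet learning for compressing and planning trajectories," SIGSPATIAL, 2013.

[3] J. Néraud, "Elementariness of a finite set of words is co-NP-complete," *RAIRO Theoretical Informatics and Applications*, 24(5):459–470, 1990.

[4] D. Hermelin, D. Rawitz, R. Rizzi, and S. Vialette, "The minimum substring cover problem," *Information and Computation*, 206(11):1303–1312, 2008.

[5] S. Canzar, T. Marschall, S. Rahmann, and C. Schwiegelshohn, "Solving the minimum string cover problem," ALENEX, 2012.

[6] J. Tempus, P. Whittington, C. W. Schmidt, D. Komm, and T. Pimentel, "Tokenisation via convex relaxations," arXiv:2605.22821, 2026.

[7] V. Kastreva, P. Whittington, D. Komm, and T. Pimentel, "Tokenisation is not in APX," arXiv:2611.34938, 2026.

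[8] J. Kilian, "Founding cryptography on oblivious transfer," STOC, 1988.

[9] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields," *Journal of the ACM*, 49(5):616–639, 2002.

[10] K. Iwasawa, "Einige Sätze über freie Gruppen," *Proceedings of the Imperial Academy*, 19:272–274, 1943.

## Appendix A. Proof of the Lower Bound

We first work with words. Let $\pi(s)$ be the vector of letter counts of $s$, reduced modulo $2$. A family of words is *independent* if these vectors are linearly independent over $\mathbb F_2$. In particular, independent words are distinct and nonempty.

For $s=s_1\cdots s_k$ and $m\ge0$, define the *shift*

$$
s^{[m]}=(s_1,m+1)\cdots(s_k,m+k).
$$

It is a word whose letters are pairs, and $(ss')^{[m]}=s^{[m]}s'^{[m+|s|]}$.

**Lemma 2.** *If a finite family of words is independent, then so is the family of all their shifts.*

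**Proof of Lemma 2.** Identify the unit vector of the letter $(x,k)$ with $\xi^ke_x$, where $\xi$ is an indeterminate. Then $\pi(s^{[m]})=\xi^mg_s(\xi)$ for a polynomial vector $g_s$ with $g_s(1)=\pi(s)$.

A nontrivial relation among shifts gives $\sum_sf_s(\xi)g_s(\xi)=0$, where the $f_s\in\mathbb F_2[\xi]$ are not all zero. Divide by the largest power of $\xi-1$ that divides every $f_s$, and set $\xi=1$. The result is a nontrivial relation among the $\pi(s)$, a contradiction. ∎

The *mass* of a finite family $(X_i)$ of random words or paths is

$$
\sum_p\max_i\Pr[X_i=p].
$$

**Lemma 3.** *Let $(X_i)$ have mass $\mu$, and let $f_1,\dots,f_K$ be fixed maps. Suppose each member of a second family has the form $f_J(X_i)$ for some $i$ and some random index $J$, which may depend on $X_i$. Then the second family has mass at most $K\mu$.*

**Proof of Lemma 3.** Put $y(p)=\max_i\Pr[X_i=p]$. Each member of the second family equals $p'$ with probability at most $\sum_k\sum_{p:f_k(p)=p'}y(p)$. Summing over $p'$ gives $K\mu$. ∎

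**Step 1 of proof: removing the right inverse.** Take letters $x_{ij}$ for $1\le i,j\le N$. Let $V_0$ be the empty word, and set

$$
V_i=x_{i1}V_{i-1}\,x_{i2}V_{i-1}\cdots x_{iN}V_{i-1}.
$$

Put $B=|V_N|=N+N^2+\dots+N^N\le2N^N$. The letter $x_{ij}$ occurs once in $V_i$. Let $\phi_{ij}$ be the prefix of $V_i$ that ends with it, and let

$$
s_{ij}=\phi_{ij}V_{i-1}.
$$

This is also a prefix of $V_i$, so $|s_{ij}|\le B$. It contains $x_{ij}$ once, and its other letters have lexicographically smaller indices. Therefore the $N^2$ words $s_{ij}$ are independent.

Let $\omega\in\{1,\dots,N\}^N$. Since $\phi_{kj}V_{k-1}$ is a prefix of $V_k$, induction on $k$ shows that $\phi_{k,\omega_k}\cdots\phi_{1,\omega_1}$ is a prefix of $V_k$. For each $i$ we can thus define words $w$, $\ell$ and $v$ by

$$
\begin{aligned}
w&=\phi_{N,\omega_N}\cdots\phi_{1,\omega_1},\\
\ell&=\phi_{N,\omega_N}\cdots\phi_{i+1,\omega_{i+1}},\\
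V_{i-1}&=\phi_{i-1,\omega_{i-1}}\cdots\phi_{1,\omega_1}\,v.
\end{aligned}
$$

Empty products denote the empty word. We have $|\ell|\le|w|\le B$. If $\omega_i=j$, then

$$
\ell\,s_{ij}=\ell\,\phi_{ij}V_{i-1}=w\,v. \tag{1}
$$

For each pair $(i,j)$, draw $\omega$ uniformly subject to $\omega_i=j$. This defines three families of random words $\ell$, $w$ and $v$, indexed by $(i,j)$.

Each family has mass at most $N$. For $\ell$ and $v$, the distribution depends only on $i$, so there are at most $N$ different distributions. For $w$, compare with an unconditioned uniform $\omega$:

$$
\Pr[w=p\mid\omega_i=j]\le N\Pr[w=p].
$$

The right side does not depend on $(i,j)$ and sums to $N$.

**Step 2 of proof: removing the left inverse.** Put $n=N^2+1$, and rename the letters $x_{ij}$ as $1,\dots,n-1$. The letter $n$ is new. Let $U_0$ be empty. For $m\ge1$, define

$$
\begin{aligned}
\psi(1,m)&=(1,m),\\
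\psi(x+1,m)&=(x+1,m)\,U_{m-1}\,\psi(x,m)\qquad(1\le x<n),\\
U_m&=\psi(n,m).
\end{aligned}
$$

Extend $\psi$ to words by concatenation.

Each $\psi(x,m)$ is a suffix of $U_m$. Hence $U_{m-1}\psi(x,m)$ is a suffix of $U_m$ whenever $x<n$. By induction on $|s|$, for every word $s$ over $\{1,\dots,n-1\}$ and every $k\ge0$,

$$
U_k\,\psi(s^{[k]})\ \text{ is a suffix of }\ U_{k+|s|}. \tag{2}
$$

Now define $BN^2$ words

$$
t_{ijm}=U_m\,\psi(s_{ij}^{[m]}),\qquad 1\le i,j\le N,\quad B\le m<2B.
$$

*Independence.* Let $ns_{ij}$ denote $s_{ij}$ preceded by the letter $n$. Then

$$
t_{ijm}=\psi\big((ns_{ij})^{[m-1]}\big).
$$

The words $ns_{ij}$ are independent, as one sees by deleting coordinate $n$. By Lemma 2, so are their shifts.

Order the letters $(x,m)$ first by $m$ and then by $x$. The word $\psi(x,m)$ contains $(x,m)$ once and otherwise only smaller letters. So $\psi$ acts on letter-count vectors by a triangular map with unit diagonal. Hence the words $t_{ijm}$ are independent.

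*Factorization.* Draw $\ell,w,v$ for the pair $(i,j)$ as in Step 1, and put $k=m-|\ell|$. Then $0\le k<2B$. By (2), there is a word $u$ with $U_m=u\,\psi(\ell^{[k]})$. By (1),

$$
t_{ijm}=u\,\psi\big((\ell s_{ij})^{[k]}\big)
=u\cdot\psi(w^{[k]})\cdot\psi(v^{[k+|w|]}). \tag{3}
$$

This is a random factorization into three possibly empty pieces.

*Mass.* We apply Lemma 3 to each piece of (3).

- The first piece is determined by $\ell$ and $m$, and $m$ takes $B$ values.
- The second is determined by $w$ and $k$, and $k$ takes at most $2B$ values.
- The third is determined by $v$ and $k+|w|$, which takes at most $3B$ values.

The three masses therefore sum to at most $6BN$, while there are $BN^2$ words.

*Size.* We have $|U_m|=n+(n-1)|U_{m-1}|$, which gives $|U_m|\le n^m$. By (2), $t_{ijm}$ is a suffix of $U_{m+|s_{ij}|}$, and $m+|s_{ij}|<3B$. Thus all the words have length at most $L=n^{3B}$, and together they use at most $A=3Bn$ letters.

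**Step 3 of proof: from words to grid paths.** Rename the letters as $1,\dots,A$. Take all shifts $t_{ijm}^{[h]}$ with $0\le h<L$. These $LBN^2$ words are independent by Lemma 2.

Each inherits the factorization (3), with every piece shifted by an amount in $\{0,\dots,2L-1\}$. By Lemma 3, the three masses now sum to at most $12LBN$.

Let $z_k$ be the grid point $(k,k(A-1))$, for $0\le k\le2L$. Draw the letter $(x,k)$ as the path from $z_{k-1}$ to $z_k$ that takes $x-1$ steps north, one step east and $A-x$ steps north. Each shifted word becomes a north-east path. Let $T$ be the set of these paths.

Different letters use different east edges. The rows of $M$ for these edges therefore record the letter counts. So $|T|=LBN^2$, and the columns of $M$ are independent over $\mathbb F_2$. Some maximal minor is then odd, so they are also independent over $\mathbb R$.

The column of a reconstructed trajectory is a sum of dictionary columns. Reconstructing $k$ trajectories thus needs at least $k$ pathlets. Since $rc\ge1$, every feasible dictionary costs at least $(1+\lambda)|T|$, and $P=T$ attains this cost. This proves (a).

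Let $R_{p,t}$ be the probability that $p$ is one of the nonempty pieces of $t$. By Lemma 1, $R$ is feasible, and its columns sum to at most $3$. Drawing words as paths does not increase mass, by Lemma 3 with $K=1$. Hence $\sum_p\max_tR_{p,t}$ is at most the sum of the three masses, which is at most $12LBN=12|T|/N$. This proves (b).

Finally, the grid has $O(L^2A)$ vertices, and $L\le(N^2+1)^{6N^N}$. This gives the size bound. ∎

## Appendix B. Proof of the Rounding Bound

Write $c=5/6$ and $\rho=\frac{1+\lambda}{3\lambda}$. The last line of Algorithm 1 makes the output feasible.

**Step 1 of proof: the sampled dictionary.** A candidate $p$ enters $P_0$ with probability at most $2cy_p$. Since $\lambda\le1/4$, we have $2c=5/3\le\rho$. Thus

$$
\mathbb E|P_0|\le\rho\sum_py_p. \tag{4}
$$

**Step 2 of proof: the charge to one trajectory.** Fix $t$ and its random factorization from Lemma 1. Let $a$ be the probability that it has one piece. For an interior vertex $z$, let $b_z$ be the probability that it has exactly two pieces, meeting at $z$. Put $b=\sum_zb_z$. Then $a+b\le1$, and

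$$
\sum_pR_{p,t}\ge a+2b+3(1-a-b)=3-2a-b. \tag{5}
$$

Let $\mathcal A$ be the event that $\tau_z>ca$ at both endpoints of $t$. Let $\mathcal B$ be the event that $\tau_z>cb_z$ at every interior vertex. These events are independent because $t$ is simple.

If $\mathcal A$ fails, then $t\in P_0$. If $\mathcal B$ fails at $z$, both halves of $t$ at $z$ lie in $P_0$, since both have $y$-value at least $b_z$. In every case, representing $t$ and adding it if necessary costs at most $\max\{2\lambda,1+\lambda\}=1+\lambda$.

The total cost is therefore at most $Z=|P_0|+\sum_tX_t$, where

$$
X_t=\lambda+\mathbf 1_{\mathcal A}\big(\lambda+(1-\lambda)\mathbf 1_{\mathcal B}\big).
$$

We have $\Pr[\mathcal A]=(1-ca)^2$ and $\Pr[\mathcal B]=\prod_z(1-cb_z)\le e^{-cb}$. Hence $\mathbb EX_t\le\lambda+F(a,b)$, where

$$
F(a,b)=(1-ca)^2\big(\lambda+(1-\lambda)e^{-cb}\big).
$$

**Step 3 of proof: comparison with the fractional cost.** We show that $F\le H$ whenever $a,b\ge0$ and $a+b\le1$, where

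$$
H(a,b)=\frac{1+\lambda}{3}(3-2a-b)-\lambda.
$$

The function $H$ is affine, with

$$
H(0,0)=1,\qquad H(1,0)=\frac{1-2\lambda}{3}\ge\frac16,\qquad H(0,1)=\frac{2-\lambda}{3}.
$$

Put $\kappa=\lambda+(1-\lambda)e^{-c}\le1$. Using $e^{-5/6}<4/9$ and $\lambda\le1/4$, we get

$$
\kappa\le\frac{4+5\lambda}{9}\le\frac{2-\lambda}{3}=H(0,1).
$$

For fixed $a$, the function $F$ is convex in $b$. It therefore suffices to check $b=0$ and $b=1-a$.

- If $b=0$, then $F\le1-ca$. This bound is affine in $a$, with values $1=H(0,0)$ at $a=0$ and $1/6\le H(1,0)$ at $a=1$.
- If $b=1-a$, then $1-ca\le e^{-ca}\le1$ gives $F\le(1-ca)\kappa$. This bound is affine in $a$, with values $\kappa\le H(0,1)$ at $a=0$ and $\kappa/6\le H(1,0)$ at $a=1$.

So $F\le H$. By (5), $\mathbb EX_t\le\rho\lambda\sum_pR_{p,t}$. Adding (4) gives $\mathbb EZ\le\rho\,C(R)$.

**Step 4 of proof: derandomization.** Flow decomposition yields the numbers $a$ and $b_z$ in polynomial time. The variable $Z$ is a linear combination of polynomially many products of threshold indicators, so its conditional expectations can be computed in polynomial time. Each $\tau_z$ affects $Z$ only through which of polynomially many intervals contains it. Fix the $\tau_z$ one at a time, always choosing an interval that does not increase the conditional expectation. The final dictionary has cost at most $Z\le\rho\,C(R)$. ∎

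## Appendix C. Proof of the Extensions

### C.1 Unique Shortest Paths

Start with the $BN^2$ words from Step 2 of Appendix A. They have length at most $L$ and use letters from $\{1,\dots,A\}$.

Every nontrivial element of a free group has a nontrivial image in some finite group whose order is a power of two [10]. Taking a product of finitely many such images gives a finite 2-group $Q$ in which every nontrivial reduced word of length at most $2L$ remains nontrivial.

The network has vertex set $Q$, with an edge $g\to gx$ for each $g\in Q$ and each letter $x$. For each of our words and each $g$, include the trajectory that starts at $g$ and spells the word. Distinct words of length at most $L$ have distinct images in $Q$. Each trajectory is therefore simple and is the unique shortest path between its endpoints.

A piece of (3) becomes a path once its starting vertex is given. By Lemma 3, the three masses sum to at most $6BN|Q|=6|T|/N$. This gives property (b).

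For property (a), suppose the space of $\mathbb F_2$-relations among the columns of $M$ is nonzero. Then it has even cardinality. The group $Q$ acts on it through left multiplication on the network. Every orbit has size one or even size, and zero is fixed. So some nonzero relation is fixed.

A fixed relation gives the same coefficient $c_t$ to all $|Q|$ trajectories that spell a word $t$. Together, these trajectories traverse each edge labelled $x$ exactly as many times as $x$ occurs in $t$. Hence $\sum_tc_t\pi(t)=0$, contradicting independence. The rest of property (a) follows as in Appendix A. ∎

### C.2 The Strengthened Relaxation

**Step 1 of proof: many trajectories on few edges.** Choose integers $N\ge\max\{2,12/\varepsilon\}$ and $\beta\ge1/(\lambda\varepsilon)$. Take $K$ copies of the words from Step 2 of Appendix A, on disjoint alphabets, and number the letters $1,\dots,KA$. Take their shifts by $0\le h<L$. As in Appendix A, the resulting $KLBN^2$ words are independent, and their three masses sum to at most $12KLBN$.

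Let $q=\lceil\log_2(KA)\rceil$. To form the *block* of a letter $x$, write $x-1$ with $q$ bits. Replace each $0$ by the steps north, east and each $1$ by the steps east, north. The block crosses a $q\times q$ square diagonally.

Draw $(x,k)$ as $\beta$ consecutive copies of the block of $x$, starting at the point whose two coordinates equal $(k-1)\beta q$. The words become a set $T$ of distinct north-east paths on a grid of side $2L\beta q$. The factorizations give $\mathrm{LP}_\lambda\le(3\lambda+\varepsilon)|T|$.

With the other parameters fixed, $|E|=O(\log^2K)$ and $|T|\ge K$. So $|E|\le\varepsilon|T|$ for large $K$.

**Step 2 of proof: some block position is rarely cut.** This step follows the repetition argument of [7]. Take an optimal dictionary $P$ and shortest factorizations over it. Since $\mathrm{OPT}_\lambda\le(1+\lambda)|T|$, the total number of cuts is

$$
\sum_t\big(rc(t,P)-1\big)\le|T|/\lambda.
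$$

Each cut lies in the interior of at most one block of its trajectory. So, for some $j\in\{1,\dots,\beta\}$, at most $|T|/(\lambda\beta)\le\varepsilon|T|$ trajectories are cut inside the $j$-th block of any of their letters.

For a path $p$, let $\pi_j(p)$ be the vector whose $(x,k)$ entry is $1$ if $p$ contains the whole $j$-th block of $(x,k)$, and $0$ otherwise. For a trajectory, this is the letter-count vector of its word. These vectors are independent.

For each of the remaining trajectories, $\pi_j(t)$ is the sum of $\pi_j(p)$ over its pieces. Hence $|P|\ge(1-\varepsilon)|T|$, and $\mathrm{OPT}_\lambda\ge(1+\lambda-\varepsilon)|T|$.

**Step 3 of proof: satisfying the added constraints.** Take an optimal fractional solution with $y_p=\max_tR_{p,t}$, and raise $y_p$ to $1$ for every single-edge candidate. This adds at most $|E|\le\varepsilon|T|$ to the cost.

Selecting each $p$ independently with probability $y_p$ now always gives a feasible dictionary. So $y$ lies in the convex hull of feasible dictionaries, and the strengthened relaxation has value at most $(3\lambda+2\varepsilon)|T|$.

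Letting $\varepsilon\to0$ shows that its gap is at least $\frac{1+\lambda}{3\lambda}$. Its value is never below $\mathrm{LP}_\lambda$, so Theorem 2 gives equality for $0<\lambda\le1/4$. ∎
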